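# On the Size of Networks That Can Be Hidden by Weight Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network can conceal a second network that appears when its weights are shuffled by a secret permutation. We ask how large the second network can be if the carrier must be distributed exactly like an honestly trained model. The answer is governed by the *local entropy* $H$ of training, which measures how unlikely a second run is to land near the first. For every training procedure whose weights have bounded kurtosis, we hide any fixed-depth ReLU network with order $H$ weights, bounded operator norms and entries of the usual scale. The hidden network has any fixed accuracy and survives small edits of the carrier. No steganographic scheme can hide more, up to constant factors in the size, the edit radius and the failure probability. The sender is not efficient in general. It is efficient for hiding width $\Omega(\sqrt{n\log n})$ in a width-$n$ carrier with sufficiently distinct neurons, without changing the carrier's function.

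## 1 Introduction

A steganographic scheme is secure when an object that carries a secret looks like one that does not. Released model weights are a natural carrier, since they are large and differ from one training run to the next. An employee could publish an ordinary classifier from which an accomplice later recovers a proprietary model.

Guo, Wu and Weinberger [1] proposed a simple mechanism for this, called TrojanNet. The accomplice permutes the published weights with a secret key and runs the result. They showed experimentally that one weight vector can serve several tasks in this way, and proved that deciding whether a good permutation exists is NP-complete. Worst-case hardness, however, does not prevent an inspector from noticing that the weights are unlike those of an honest run. This leaves open whether such a network can be truly undetectable, how large it can be, and how much is lost by using so simple a decoder.

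In this paper, we answer these questions by treating training as an arbitrary probability distribution $\mu$ over weights. We assume nothing about the carrier's architecture, data or optimizer beyond a fourth-moment bound on the weights. The secret is a ReLU network of fixed depth with suitably bounded weights, to be reproduced to a fixed accuracy. We construct a sender whose output has law exactly $\mu$ and which hides networks of width $\Omega(\sqrt H)$, where $H$ is the local entropy of $\mu$. The receiver knows nothing about $\mu$. It permutes the weights, keeps an initial segment, and performs a forward pass. We then prove that every covert scheme that survives small edits is limited to width $O(\sqrt{1+H})$, with $H$ measured at a resolution and confidence level that differ by constant factors. In this sense weight permutation is an optimal decoder for *each* training procedure.

We also study the symmetry of hidden neurons. It supplies enough entropy to hide width $\Omega(\sqrt{n\log n})$ in polynomial time, in any width-$n$ network whose first-layer neurons are sufficiently distinct. Used as a defense, shuffling the neurons lowers our guarantee by only a constant factor once $H$ exceeds a constant multiple of $n\log n$, provided that the receiver can search exhaustively.

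## 2 Background

A scheme is perfectly secure if its output has the same law as an innocent carrier [2]; a computational version is developed in [3]. Perfectly secure schemes correspond to couplings [6]. For memoryless carriers, Wang and Moulin [4] determined the capacity in the presence of noise, and permutation codes are optimal in its absence [5]. Trained weights are far from memoryless. Moreover, these schemes deliver a bit string through a decoding algorithm, whereas a permuted network has to work as it stands.

**Steganography for neural networks.** Later methods for hiding models or data in weights have mostly been evaluated empirically [7, 8]. Wood and Stringer [9] store $\lfloor\log_2 n!\rfloor$ bits in the order of $n$ neurons. They also show that shuffling neurons disrupts the published embedding methods. Provably undetectable backdoors are known for particular training procedures [10, 11] or specially chosen reference distributions [12], and encrypted capabilities can be made impossible to elicit efficiently [13]. Those works concern behavior triggered by an input, which is a different goal. We know of no earlier result that determines the size of a hidden network for a general training distribution.

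Our sender resamples from a posterior under Gaussian noise. This device comes from the Bayesian proofs of the spread lemma [16] and of the majorizing measure theorem [14], the latter building on Liu's rate-distortion formulation [15]. Encoding a message in correctly distributed Gaussian noise is used in image watermarking [17]. Repeating neurons to suppress noise goes back to von Neumann [18].

**Choice of carrier.** The carrier is any model with $D$ weights. We standardize its weight vector by a common shift and positive scaling, and assume that the result lies in

$$\Theta=\Big\{v\in\mathbb R^D:\ \sum_i v_i=0,\quad \sum_i v_i^2=D,\quad \sum_i v_i^4\le BD\Big\}.$$

Thus $B$ bounds the kurtosis. A *training procedure* is any probability measure $\mu$ on $\Theta$. We write $d(u,v)=\|u-v\|/\sqrt D$, where $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Logarithms are natural.

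**Choice of secret.** Let $\phi$ be the ReLU and let $\kappa\ge1$. The class $\mathcal G_m$ consists of the networks

$$g(x)=A_L\,\phi(A_{L-1}\cdots\phi(A_1x)),\qquad A_l\in\mathbb R^{m\times m},\quad \|A_l\|\le1,\quad \max_{i,j}|A_l(i,j)|\le\kappa/\sqrt m .$$

A function $q$ *$\varepsilon$-computes* $g$ if there is an $\alpha>0$ such that $\|\alpha q(x)-g(x)\|\le\varepsilon\|x\|$ for all $x\in\mathbb R^m$.

**Threat model.** We keep the three parties of [1] and allow the inspector to tamper with the model.

- The *sender* holds $g\in\mathcal G_m$ and a random key that is independent of $g$, and releases $\theta\in\Theta$. The key is used once.
- The *inspector* knows $\mu$, $g$ and the scheme, but not the key. The scheme is *$\beta$-covert* if, for every $g$, the law of $\theta$ is within total variation distance $\beta$ of $\mu$. The inspector may also apply an *$\eta$-edit*, which is any randomized map $\theta\mapsto\tilde\theta\in\Theta$ with $d(\tilde\theta,\theta)\le\eta$.
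- The *receiver* holds the key and $\tilde\theta$, and succeeds if it outputs a function that $\varepsilon$-computes $g$.

Edits model quantization, pruning and light fine-tuning. Throughout, we fix $B$, $L$, $\varepsilon\in(0,1)$, $\eta\in(0,1/10]$ and $\beta\in(0,1/4)$. Constants $c,C>0$ depend only on these, and on the parameter $R$ where it appears. They never depend on $\mu$, $D$, $m$, $\kappa$ or $g$.

## 3 Posterior TrojanNet

Choose a width $N\ge 2m$ with $k:=LN^2\le D$. We view a vector $V\in\mathbb R^k$ as a list of $N\times N$ matrices $V_1,\dots,V_L$, and define

$$F_V(x)=\Pi V_L\,\phi(\Pi V_{L-1}\cdots\phi(\Pi V_1x)),\qquad \Pi=I-\tfrac1N\mathbf 1\mathbf 1^\top .$$

This is a network with layer normalization, in which we have omitted the division by the standard deviation. Restoring the division multiplies each output vector by a positive number. A common shift and positive scaling of the weights has the same effect, so the receiver need not standardize.

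**Extraction.** The key is a uniformly random permutation $\pi$ of $[D]$. Let $r=\lfloor N/(2m)\rfloor$. Define the isometry $U:\mathbb R^m\to\mathbb R^N$ that repeats each coordinate of $x/\sqrt r$ exactly $r$ times within the first $mr$ positions and is zero elsewhere. Let $U'$ do the same within the next $mr$ positions. The *extracted network* is

$$x\mapsto U^\top F_V(Ux),\qquad V=(\tilde\theta_{\pi(1)},\dots,\tilde\theta_{\pi(k)}).$$

If the carrier has $L$ layers of size $n\times n$ and $N=n$, no weight is discarded. This is the decoder of [1], except that one permutation acts on all layers, inputs are repeated, and outputs are averaged.

**Embedding.** The sender uses two constants $\lambda,t>0$, chosen in the appendix. Let $f(z)=\max(-1,\min(1,z/t))$ and let $\varphi$ be the standard Gaussian density.

1. Put $\tau=r\sqrt m/\kappa$ and $M_l=\tau(U-U')A_lU^\top$. The entries of $M\in\mathbb R^k$ lie in $[-1,1]$ and sum to zero. Draw a vector $s^0\in\{\pm1\}^k$ with independent entries and mean $M$. Independently draw $K\sim\mathrm{Binomial}(k,1/2)$. Flip as few entries of $s^0$ as possible to obtain a vector $s$ with exactly $K$ plus signs.
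2. Put $S=\pi([k])$ and $\xi_{\pi(j)}=s_j$. For $i\in S$, independently draw $Z_i$ with density $(1+\xi_if(z))\varphi(z)$.
3. Draw $\theta^0\sim\mu$ and put $Y=\lambda\theta^0_S+Z$, where the subscript denotes restriction to $S$. Release a sample $\theta$ from the posterior distribution, which is proportional to $\exp(-\|Y-\lambda\theta_S\|^2/2)\,\mu(d\theta)$.

The permutation makes $Z$ look like pure noise, so the last step returns an honest model. If training has enough entropy, the posterior cannot locate $\theta^0$. It explains $Y$ with a different model, and that model must be correlated with $Z$.

**Local entropy.** To quantify "enough", define

$$h_\delta(\theta)=-\log\mu\{v:d(v,\theta)\le\delta\},\qquad H_{\delta,\beta}(\mu)=\max\{H:\ \mu\{h_\delta<H\}\le\beta\}.$$

For all but a $\beta$ fraction of runs, a second run lands within distance $\delta$ with probability at most $e^{-H_{\delta,\beta}}$. Local entropy is zero for deterministic training, and it is at most of order $D$ for fixed $\delta$ and $\beta$.

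### 3.1 Provable covertness and capacity

The first two theorems show that the construction is undetectable and that it works. All proofs are in the appendix.

**Theorem 1.** *For every $\mu$ and every $g\in\mathcal G_m$, the released vector $\theta$ has law exactly $\mu$.*

In particular, the carrier performs on its public task exactly as an honest model does. By sampling a full run conditionally on $\theta$, the sender can also supply raw weights, minibatches and checkpoints with their honest joint law.

**Theorem 2.** *Let $H=H_{10\eta,\beta}(\mu)$ and $R>0$. Suppose that $LN^2\le D$, $RN^2\le H$ and $m\le cN/\kappa^2$. Then for every $g\in\mathcal G_m$ and every $\eta$-edit, the extracted network $\varepsilon$-computes $g$ with probability at least $1-2\beta$. In particular:*

1. *For every $\mu$, a suitable $N$ achieves any width $m\le c\sqrt H/\kappa^2$.*
2. *If $D=Ln^2$ and $H\ge Rn^2$, then $N=n$ achieves any width $m\le cn/\kappa^2$.*

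The next theorem applies to arbitrary keys, senders and receivers, with no limit on their computation.

**Theorem 3.** *There is an $\varepsilon_L>0$, depending only on $L$, such that the following holds for $\varepsilon\le\varepsilon_L$ and $m\ge2$. Suppose that a $\beta$-covert scheme succeeds with probability at least $1-2\beta$ for every $g\in\mathcal G_m$ and every $\eta$-edit. Then*

$$m^2\le128\big(H_{\eta/2,\,4\beta}(\mu)+\log(2/\beta)\big).$$

The two bounds can be combined into a statement that does not mention entropy. Let $\beta<1/16$ and $\varepsilon\le\varepsilon_L$, and suppose that *any* scheme as in Theorem 3 hides width $m\ge C$ in the output of $\mu$. Then weight permutation hides width $\lfloor cm/\kappa^2\rfloor$ in the output of the same $\mu$. It does so with perfect covertness, against $(\eta/20)$-edits, and with failure probability at most $8\beta$.

A bound of order $H$ is what one would expect from random coding, with a key that lists exponentially many honest runs. Theorem 2 reaches this order with a receiver that has no codebook, no knowledge of $\mu$ and no error-correction step.

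### 3.2 Practical considerations

**Cost of embedding.** Step 3 asks for a sample from a tilted version of $\mu$, and we do not claim that this is efficient in general. Black-box steganography is known to require exponentially many samples in the worst case [19]. Section 4.1 gives one efficient case.

Another case bypasses the posterior. Suppose that $k=D$ and that training is a function of a standard Gaussian vector $G$. Suppose also that a known matrix $Q$ with $D$ orthonormal rows satisfies $\langle QG,\theta\rangle\ge\rho D$ with probability at least $1-\beta$. For example, $QG$ could be the initialization or a normalized sum of injected gradient noise. The sender can then draw $G$ conditionally on $QG=Z$ and train once, which preserves the law $\mu$. For $\eta\le\rho/4$, Cauchy–Schwarz gives the conclusion of Lemma 2 with $\rho_0=\rho/2$. The rest of the proof of Theorem 2 is unchanged and gives width $cN/\kappa^2$, with $c$ depending on $\rho$.

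**Length of keys.** When the sender runs in polynomial time, $\pi$ may be drawn using a pseudorandom generator. Covertness then holds against polynomial-time inspectors. Recovery still holds against polynomial-time edits, because the sufficient condition (5) below can be checked in polynomial time.

**Large entries.** The bound on the entries of $A_l$ can be removed at a logarithmic cost. Pad $m$ to a power of two and let $O$ be a normalized Hadamard matrix with random column signs. By Hoeffding's inequality, some choice of signs makes all entries of $OA_l$ at most $C\sqrt{\log(2m)/m}$ in absolute value. Now use the identity

$$A_lx=O^\top\big(\phi(OA_lx)-\phi(-OA_lx)\big).$$

It writes $2^{-L}g$ as a zero-padded network of depth $2L$ and width $2m$, with operator norms at most one and $\kappa^2=O(\log 2m)$.

## 4 Neuron Symmetry

Relabeling the neurons of a hidden layer permutes the rows of one weight matrix and the columns of the next. The function of the network does not change. Both the sender and the inspector can exploit this.

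### 4.1 Relabeling as a source of entropy

**Theorem 4.** *Let $\theta^*\in\Theta$ be a network with $L\ge2$ layers of size $n\times n$. Assume that each row of its first layer has at most $\sqrt n$ rows, itself included, within Euclidean distance $10\eta\sqrt{2Ln}$. Let $\mu$ be the law of $\theta^*$ under a uniformly random relabeling of its first hidden layer. Then $H_{10\eta,\beta}(\mu)\ge\frac15n\log n$ for all sufficiently large $n$.*

*Consequently, Theorem 2 hides any width $m\le c\sqrt{n\log n}/\kappa^2$ without changing the function of $\theta^*$. The sender can be implemented to total variation error $\gamma$ in expected time polynomial in $n$ and $\log(1/\gamma)$.*

Training with i.i.d. initialization and an optimizer that treats neurons alike has a law that is invariant under relabeling. The sender can therefore train honestly and apply Theorem 4 to the result, however completely the run has forgotten its initialization.

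For fixed $\kappa$ and small $\varepsilon$, the order $\sqrt{n\log n}$ is optimal for schemes that only relabel. Indeed, a uniform relabeling of all hidden layers has local entropy at most $Ln\log n$, so Theorem 3 applies.

### 4.2 Relabeling as a defense

An inspector who shuffles the neurons [9] defeats a fixed permutation key. The receiver can recover by first searching for the right alignment.

**Theorem 5.** *Let $\Gamma$ be a set of coordinate permutations known to the receiver, and let $H=H_{10\eta,\beta}(\mu)$. Suppose that $H\ge C\log|\Gamma|$ and $m\le c\sqrt H/\kappa^2$. There is a scheme whose output has law exactly $\mu$ and which, for every $g\in\mathcal G_m$, succeeds with probability at least $1-2\beta$ against every randomized map $\theta\mapsto\tilde\theta\in\Theta$ satisfying*

$$\min_{\sigma\in\Gamma}d(\sigma\tilde\theta,\theta)\le\eta .$$

*Its receiver selects $\hat\sigma\in\Gamma$ by exhaustive search and then extracts from $\hat\sigma\tilde\theta$ as before.*

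For neuron shuffling, $\log|\Gamma|\le Ln\log n$. Shuffling therefore gives no information-theoretic protection when $H$ is much larger than this, even if it is combined with a small edit.

## 5 Discussion and Conclusion

Within the model studied here, the room for a hidden network is determined by how much training varies between runs, and weight permutation uses that room up to constants. This gives the defender a precise remedy. If training is reproducible to within a small distance, Theorem 3 rules out every large payload that is both covert and robust to edits. If it is not, Theorems 1 and 2 show that inspection of the weights cannot certify the absence of a payload.

Our constants depend on the depth and accuracy, and we have not optimized them. The main questions left open are computational. We do not know which training procedures admit an efficient sender at the optimal size, or whether the search in Theorem 5 can be made efficient.

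## A Appendix

We use three published results.

- **Hoeffding [20].** The mean of $k$ samples from a population in $[0,T]$, drawn with or without replacement, falls more than $u$ below its expectation with probability at most $e^{-2ku^2/T^2}$. For independent uniform signs $\epsilon_i$, we have $\Pr[|\sum_i\epsilon_iy_i|>u]\le2e^{-u^2/(2\|y\|^2)}$.
- **Latała [21].** An $N\times N$ matrix with independent mean-zero entries, whose fourth moments are at most $\nu$, has expected operator norm at most an absolute constant times $\nu^{1/4}\sqrt N$.
- **Jerrum, Sinclair and Vigoda [22].** Given a positive $n\times n$ matrix $Q$, one can sample a permutation $\sigma$ with probability proportional to $\prod_iQ_{i,\sigma(i)}$, to total variation error $\gamma$, in time polynomial in the input length and $\log(1/\gamma)$.

Asymptotic notation refers to $k\to\infty$ and is uniform in $\mu$, $D$, $g$ and the edit. We write $o_P(k)$ for a random quantity whose ratio to $k$ tends to zero in probability. Since $m,\kappa\ge1$, decreasing $c$ in the hypothesis $m\le cN/\kappa^2$ makes $k$ as large as we need.

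### A.1 Covertness

**Proof of Theorem 1.** Given $s$ and $S$, the vector $\xi$ is uniform among the sign vectors on $S$ with $K$ plus signs. Since $K$ is binomial and independent of $S$, the vector $\xi$ is uniform on $\{\pm1\}^S$ given $S$. Averaging the density in step 2 over $\xi_i$ shows that $Z$ is standard Gaussian given $S$.

Hence step 3 samples the true conditional law of $\theta^0$ given $(S,Y)$. It follows that $(S,\theta,Y)$ and $(S,\theta^0,Y)$ have the same law. In particular, $\theta\sim\mu$. ∎

Put $Z'=Y-\lambda\theta_S$. The same equality of laws gives the following fact, which persists after an edit because the edit depends only on $\theta$ and fresh randomness:

$$(\theta,\tilde\theta)\text{ is independent of }S,\text{ and }Z'\text{ is standard Gaussian given }(S,\theta,\tilde\theta).\tag{1}$$

### A.2 Correlation with the secret

Let $\delta=10\eta$ and $H=H_{\delta,\beta}(\mu)$. Suppose that $H\ge R'k$ for a constant $R'>0$. Set

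$$T=32B/\delta^2,\qquad c_1=\delta^4/(8T^2),\qquad \lambda^2=\tfrac12\min(R',c_1),\qquad \rho_0=\lambda\delta^2/32 .$$

The lemmas of this subsection use only that $S$ is a uniform $k$-subset and that $\xi$ is uniform given $S$.

For a fixed vector $v$, the sum $\|v_S\|^2$ has mean $k\|v\|^2/D$ and variance at most $(k/D)\sum_iv_i^4$. Write $e=\tilde\theta_S-\theta_S$. The difference of two vectors in $\Theta$ has fourth-power sum at most $16BD$. Thus (1) and Chebyshev's inequality give

$$\|\theta^0_S\|^2,\ \|\theta_S\|^2,\ \|\tilde\theta_S\|^2=k+o_P(k),\qquad \|e\|^2\le\eta^2k+o_P(k).\tag{2}$$

**Lemma 1.** *Let $\Delta=\theta_S-\theta^0_S$. With probability at least $1-\beta-o(1)$, we have $\|\Delta\|^2\ge\delta^2k/4$.*

*Proof.* Let $\mathcal E$ be the event that $h_\delta(\theta^0)\ge H$ and $\|\Delta\|^2<\delta^2k/4$. Since $\Pr[h_\delta(\theta^0)<H]\le\beta$, it suffices to prove that $\Pr[\mathcal E]=o(1)$.

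First consider the law $\Pr_{\rm ind}$ under which $S$, $\theta^0$ and $\theta$ are independent, with the same marginals. The probability that $h_\delta(\theta^0)\ge H$ and $d(\theta,\theta^0)\le\delta$ is at most $e^{-H}$.

If instead $d(\theta,\theta^0)>\delta$, let $u_i=\min\{(\theta_i-\theta^0_i)^2,T\}$. Since $\min(x,T)\ge x-x^2/T$ for $x\ge0$, the average of the $u_i$ is at least $\delta^2-16B/T=\delta^2/2$. By Hoeffding's inequality, $\sum_{i\in S}u_i<\delta^2k/4$ has probability at most $e^{-c_1k}$. Therefore

$$\Pr\nolimits_{\rm ind}[\mathcal E]\le e^{-R'k}+e^{-c_1k}\le2e^{-2\lambda^2k}.\tag{3}$$

Now condition on $S$. Let $p_v$ be the density of $\mathcal N(\lambda v_S,I)$, let $\bar p=\int p_v\,\mu(dv)$, and let $p_0$ be the standard Gaussian density on $\mathbb R^S$. The true law of $(\theta^0,Y,\theta)$ is

$$\mu(d\theta^0)\;p_{\theta^0}(y)\,dy\;\ell(\theta,y)\,\mu(d\theta),\qquad \ell(\theta,y)=p_\theta(y)/\bar p(y).$$

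By (1) and (2),

$$\log\frac{p_\theta(Y)}{p_0(Y)}=\lambda\langle Z',\theta_S\rangle+\frac{\lambda^2}2\|\theta_S\|^2=\frac{\lambda^2k}2+o_P(k).$$

Also $\mathbb E[p_0(Y)/\bar p(Y)]=1$, so this ratio is at most $k$ with probability at least $1-1/k$. Hence $\ell(\theta,Y)\le e^{\lambda^2k}$ with probability $1-o(1)$. On that event, bound $\ell$ in the joint law and integrate out $y$. This gives

$$\Pr[\mathcal E]\le o(1)+e^{\lambda^2k}\Pr\nolimits_{\rm ind}[\mathcal E],$$

which is $o(1)$ by (3). ∎

**Lemma 2.** *With probability at least $1-\beta-o(1)$, we have $\langle Z,\tilde\theta_S\rangle\ge\rho_0k$.*

*Proof.* We have $Z=Z'+\lambda\Delta$, and $\langle Z',\tilde\theta_S\rangle=o_P(k)$ by (1) and (2). Moreover,

$$\langle\Delta,\tilde\theta_S\rangle=\tfrac12\big(\|\Delta\|^2+\|\theta_S\|^2-\|\theta^0_S\|^2\big)+\langle\Delta,e\rangle\ \ge\ \tfrac12\|\Delta\|\big(\|\Delta\|-2\|e\|\big)+o_P(k).$$

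By Lemma 1 and (2), both $\|\Delta\|\ge\delta\sqrt k/2$ and $\|e\|\le\delta\sqrt k/8$ hold with probability at least $1-\beta-o(1)$. In that case $\langle Z,\tilde\theta_S\rangle\ge\lambda\delta^2k/16+o_P(k)$, and the main term equals $2\rho_0k$. ∎

Choose $t$ so that a standard Gaussian $z$ satisfies $\mathbb E(z-tf(z))^2\le(\rho_0/4)^2$. Put $\rho_1=\rho_0/(2t)$.

**Lemma 3.** *With probability at least $1-\beta-o(1)$, we have $\langle\xi,\tilde\theta_S\rangle\ge\rho_1k$.*

*Proof.* Given $(S,Z)$, the signs $\xi_i$ are independent, have means $f(Z_i)$, and are independent of $\tilde\theta$. By (2) and Chebyshev's inequality,

$$\langle\xi,\tilde\theta_S\rangle=\langle f(Z),\tilde\theta_S\rangle+o_P(k).$$

By Cauchy–Schwarz, the law of large numbers and (2),

$$t\langle f(Z),\tilde\theta_S\rangle\ge\langle Z,\tilde\theta_S\rangle-\|Z-tf(Z)\|\,\|\tilde\theta_S\|\ge\langle Z,\tilde\theta_S\rangle-\rho_0k/4+o_P(k).$$

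The claim follows from Lemma 2. ∎

### A.3 From correlation to computation

The next lemma compares a random arrangement with independent sampling. Comparisons of this kind are classical, and we include a proof for completeness.

**Lemma 4.** *Let $q\ge2$ and let $u\in\mathbb R^q$ have sum zero. Let $\omega$ be a uniform permutation of $[q]$, and let $J:[q]\to[q]$ be a uniform function. Every seminorm $\Phi$ satisfies $\mathbb E\,\Phi(u\circ\omega)\le2\,\mathbb E\,\Phi(u\circ J)$.*

*Proof.* Take $J$ independent of $\omega$. Choose a uniformly random representative from each level set of $J$, and let $\psi(i)$ be the representative of the set containing $i$. The function $\omega\circ\psi$ gives distinct uniformly random labels to these sets, so it has the same law as $J$.

By symmetry, $\psi(i)=i$ with probability $p=1-(1-1/q)^q$, the expected number of level sets divided by $q$. Otherwise $\psi(i)$ is uniform on the remaining indices. Since $u$ has sum zero,

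$$\mathbb E[u\circ\omega\circ\psi\mid\omega]=\Big(p-\frac{1-p}{q-1}\Big)\,u\circ\omega=\big(1-(1-1/q)^{q-1}\big)\,u\circ\omega .$$

The coefficient is at least $1/2$. Apply Jensen's inequality. ∎

**Lemma 5.** *Let $s^0,s$ be generated by step 1, and let $V\in\mathbb R^k$ be random. Suppose that, given $s^0$, $s$ and the multisets of entries of $V$ on $\{s=1\}$ and on $\{s=-1\}$, each multiset is arranged uniformly on its positions. Fix $\rho,B'>0$ and let $\mathcal A$ be the event that*

$$\langle s,V\rangle\ge\rho k\quad\text{and}\quad\|V\|_4^4\le B'k.\tag{4}$$

*If $m\le cN/\kappa^2$, where $c$ may also depend on $\rho$ and $B'$, then the probability that $\mathcal A$ holds and $U^\top F_V(U\,\cdot)$ fails to $\varepsilon$-compute $g$ is at most $\beta/4+o(1)$.*

*Proof.* Let $k_\pm$ be the sizes of the two sign classes. With probability $1-o(1)$ we have $|k_+-k_-|\le k^{2/3}$, and hence $k_\pm\ge k/3$. Work on this event and on $\mathcal A$. Both are determined by the conditioning in the hypothesis.

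Let $v_\pm$ be the means of $V$ on the two classes. Put $a=(v_+-v_-)/2$ and $b=(v_++v_-)/2$. Then

$$V=as+b\mathbf 1+X,$$

where $X$ has sum zero on each class. By (4), $|b|\le(3B')^{1/4}$. Since $\langle s,V\rangle=ak+b(k_+-k_-)$, we get $a\ge\rho/2$ for large $k$.

We next bound three sources of noise in each layer $l$.

- On each class, the average fourth power of the entries of $X$ is at most $48B'$. Apply Lemma 4 to that class, with $\Phi$ the operator norm of its part in layer $l$, and then apply Latała's bound. Summing over the two classes shows that the conditional expectation of $\|X_l\|$ is at most $C\sqrt N$.
- The entries of $s^0-M$ are independent, centered and bounded by 2. Thus $\mathbb E\|s^0_l-M_l\|\le C\sqrt N$.
- The number of plus signs in $s^0$ and the independent variable $K$ both have mean $k/2$ and variance at most $k/4$. The expected number of flips is therefore at most $\sqrt{k/2}$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\|s_l-s^0_l\|\le2(k/2)^{1/4}\le C\sqrt N$.

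By Markov's inequality, outside an event of probability $\beta/4$ we have $\|s_l-M_l+X_l/a\|\le C\sqrt N$ for every $l$.

Write $\bar A_l=(U-U')A_lU^\top=M_l/\tau$. We have $\Pi\bar A_l=\bar A_l$ and $\Pi\mathbf 1=0$. Also $\tau\ge N/(4\kappa\sqrt m)$. For small enough $c$, it follows that

$$\Big\|\frac{\Pi V_l}{a\tau}-\bar A_l\Big\|\le4C\kappa\sqrt{m/N}\le\varepsilon':=\frac{\varepsilon}{2L}\qquad\text{for all }l.\tag{5}$$

It remains to propagate this error. For all $z\in\mathbb R^m$,

$$\phi((U-U')z)=U\phi(z)+U'\phi(-z).$$

Hence the network with matrices $\bar A_l$, input map $U$ and output map $U^\top$ computes $g$ exactly. The map $z\mapsto(\phi(z),\phi(-z))$ is 1-Lipschitz. So each ideal hidden layer $y\mapsto\phi(\bar A_ly)$ is 1-Lipschitz and fixes zero. The same holds for the final map $U^\top\bar A_L=A_LU^\top$.

By (5), an error $E$ entering a layer of the rescaled extracted network becomes at most $E+\varepsilon'(\|x\|+E)$. Therefore

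$$\big\|(a\tau)^{-L}U^\top F_V(Ux)-g(x)\big\|\le\big((1+\varepsilon')^L-1\big)\|x\|\le\varepsilon\|x\|$$

for every $x$. ∎

**Proof of Theorem 2.** Take $R'=R/L$. Given $(s^0,s,S,\xi)$, the key restricts to independent uniform bijections from $\{s=\pm1\}$ to $\{\xi=\pm1\}$. The vector $\tilde\theta$ is generated from $(S,\xi)$ and fresh randomness, so this remains true after conditioning on $\tilde\theta$. Thus $V$ satisfies the hypothesis of Lemma 5.

We have $\langle s,V\rangle=\langle\xi,\tilde\theta_S\rangle$. By Lemma 3, this is at least $\rho_1k$ except with probability $\beta+o(1)$. By (1), $\mathbb E\|V\|_4^4\le Bk$, so $\|V\|_4^4\le4Bk/\beta$ except with probability $\beta/4$. Lemma 5 now bounds the total failure probability by $3\beta/2+o(1)\le2\beta$. This proves the main statement, and item 2 is a special case.

For item 1, cover $\Theta$ by $(1+4/\delta)^D$ balls of radius $\delta/2$. A ball that contains a point with $h_\delta\ge H$ has mass at most $e^{-H}$. Hence $1-\beta\le(1+4/\delta)^De^{-H}$, and so $H\le C_0D$ with $C_0=1+\log(1+4/\delta)$. The choice

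$$N=\big\lfloor\sqrt{H/(2LC_0)}\big\rfloor\tag{6}$$

satisfies $2LN^2\le\min(D,H)$. Apply the main statement with $R=1$. ∎

### A.4 The converse

**Lemma 6.** *There is an $\varepsilon_L>0$ such that, for every $m\ge2$, some $\mathcal F\subset\mathcal G_m$ with $|\mathcal F|\ge\frac12e^{m^2/128}$ has the following property: no function $\varepsilon_L$-computes two of its members.*

*Proof.* Let $p$ be the largest power of two with $2p\le m$, so that $p>m/4$. By Latała's bound and Markov's inequality, there is an absolute constant $C_1\ge2$ such that at least half of all $\Sigma\in\{\pm1\}^{p\times p}$ satisfy $\sqrt2\|\Sigma\|\le C_1\sqrt p$.

A Hamming ball of radius $p^2/4$ contains at most an $e^{-p^2/8}$ fraction of all sign matrices. We can therefore greedily choose $\frac12e^{p^2/8}$ or more of the good matrices with pairwise Frobenius distances greater than $p$.

Let $O$ be a normalized $p\times p$ Hadamard matrix. Padding with zeros, set

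$$A_1=\frac1{C_1\sqrt p}\begin{pmatrix}\Sigma\\-\Sigma\end{pmatrix},\qquad A_2=\dots=A_L=\frac12\begin{pmatrix}O&-O\\-O&O\end{pmatrix}.$$

These matrices have norm at most 1 and entries at most $1/\sqrt m$ in absolute value. The network they define is linear in the first $p$ inputs, with matrix

$$G_\Sigma=\frac{2^{1-L}}{C_1\sqrt p}\begin{pmatrix}O^{L-1}\Sigma\\-O^{L-1}\Sigma\end{pmatrix}.$$

Put $\varepsilon_L=2^{-L-1}/C_1$. All the $G_\Sigma$ have the same Frobenius norm. This norm and all their pairwise distances exceed $4\varepsilon_L\sqrt p$.

Suppose that $q$ $\varepsilon_L$-computes the network indexed by $\Sigma$. Let $X$ have as columns the values of $q$ at the first $p$ basis vectors. Then $\|\alpha X-G_\Sigma\|_F\le\varepsilon_L\sqrt p$ for some $\alpha>0$, and in particular $X\ne0$. Rescale $X$ by a positive factor to have the common Frobenius norm. The result depends only on $q$ and lies within $2\varepsilon_L\sqrt p$ of $G_\Sigma$. This is possible for at most one $\Sigma$. ∎

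**Proof of Theorem 3.** Take any $H'>H_{\eta/2,4\beta}(\mu)$. The set $\mathcal H=\{\theta\in\Theta:h_{\eta/2}(\theta)<H'\}$ has mass greater than $4\beta$.

Choose a maximal subset $\mathcal N\subset\mathcal H$ with pairwise distances greater than $\eta$. The balls of radius $\eta/2$ around its points are disjoint, and each has mass greater than $e^{-H'}$. Thus $|\mathcal N|\le e^{H'}$. Consider the $\eta$-edit that moves each point of $\mathcal H$ to a nearest point of $\mathcal N$ and fixes all other points.

Draw $g$ uniformly from the family $\mathcal F$ of Lemma 6. By covertness, $\theta\in\mathcal H$ with probability at least $3\beta$. So with probability at least $\beta$, the receiver succeeds and $\tilde\theta\in\mathcal N$.

Now fix the key and the receiver's randomness, which are independent of $g$. The receiver has at most $|\mathcal N|$ possible outputs on $\mathcal N$, and each $\varepsilon$-computes at most one member of $\mathcal F$. Hence

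$$\beta\le|\mathcal N|/|\mathcal F|\le2e^{H'-m^2/128}.$$

Let $H'$ decrease to $H_{\eta/2,4\beta}(\mu)$. ∎

### A.5 Neuron symmetry

**Proof of Theorem 4.** Put $\delta=10\eta$ and let $w_1,\dots,w_n$ be the rows of the first layer. If two relabelings $\sigma,\sigma'$ give networks at distance at most $\delta$, then

$$\sum_i\|w_{\sigma(i)}-w_{\sigma'(i)}\|^2\le\delta^2Ln^2 .$$

At least $j=\lceil n/2\rceil$ indices must therefore satisfy $\|w_{\sigma(i)}-w_{\sigma'(i)}\|\le\delta\sqrt{2Ln}$. For fixed $\sigma$ and uniform $\sigma'$, the assumption on the rows bounds the probability of this by

$$\binom nj\,n^{j/2}\,\frac{(n-j)!}{n!}=\frac{n^{j/2}}{j!}\le\Big(\frac{2e}{\sqrt n}\Big)^{j}\le e^{-(n\log n)/5}$$

for large $n$. This proves the entropy bound, and the bound on the width follows from Theorem 2.

Steps 1 and 2 and the draw of $\theta^0$ are efficient. In step 3, the log posterior weight of $\sigma$ is, up to an additive constant,

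$$-\frac12\sum_{i\in S}\big(Y_i-\lambda(\sigma\theta^*)_i\big)^2 .$$

A coordinate in row $u$ of the first layer or in column $u$ of the second depends only on $\sigma(u)$. All other coordinates are fixed. The posterior is thus proportional to $\prod_uQ_{u,\sigma(u)}$ for an explicit positive matrix $Q$, whose entries have logarithms of size polynomial in $n$ and $\|Y\|$. Round $Q$ to sufficient relative precision and apply the sampler of [22]. ∎

**Proof of Theorem 5.** Choose $N$ by (6). Then $2k\le\min(D,H)$ and $k\ge cH$. Add $k$ independent uniform signs to the key. Put

$$S_1=\pi([k]),\qquad S_2=\pi([2k]\setminus[k]),\qquad S=S_1\cup S_2 .$$

Define $\xi$ on $S_1$ as before. On $S_2$, let $\xi_{\pi(k+j)}$ be the $j$th new sign. Generate $Z$ and $\theta$ from $(S,\xi)$ as in steps 2 and 3.

Given $(S_1,S_2)$, the vector $\xi$ is uniform. Hence the proof of Theorem 1 applies, and so do Lemmas 1–3 with $2k$ in place of $k$. Moreover, given $(S,\xi,\theta,\tilde\theta)$, the pair $(S_1,S_2)$ is a uniformly random split of $S$ into equal halves.

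Let $B'=8B/\beta$. Call $\sigma\in\Gamma$ *admissible* if $\sum_{i\in S}(\sigma\tilde\theta)_i^4\le B'k$. Write $y_i^\sigma=\xi_i(\sigma\tilde\theta)_i$. The receiver chooses an admissible $\hat\sigma$ that maximizes $\sum_{i\in S_2}y_i^\sigma$, breaking ties in a fixed order. It can compute this score from the key.

Let $\sigma^*$ be the first element of $\Gamma$ with $d(\sigma^*\tilde\theta,\theta)\le\eta$. The map $\theta\mapsto\sigma^*\tilde\theta$ is an ordinary $\eta$-edit. By Lemma 3, (1) and Markov's inequality, except with probability $5\beta/4+o(1)$ the element $\sigma^*$ is admissible and

$$\sum_{i\in S}y_i^{\sigma^*}\ge2\rho_1k.\tag{7}$$

For admissible $\sigma$, Cauchy–Schwarz gives $\|y^\sigma\|^2\le\sqrt{2B'}\,k$. A uniform equal split is a vector of independent signs conditioned on an event of probability at least $1/(2k+1)$. Conditionally on $(S,\xi,\theta,\tilde\theta)$, Hoeffding's inequality therefore yields

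$$\Pr\Big[\Big|\sum_{S_1}y_i^\sigma-\sum_{S_2}y_i^\sigma\Big|>\frac{\rho_1k}3\Big]\le2(2k+1)\exp\Big(-\frac{\rho_1^2k}{18\sqrt{2B'}}\Big).$$

Since $H\ge C\log|\Gamma|$ with $C$ sufficiently large, a union bound shows that, with probability $1-o(1)$, no admissible $\sigma$ has such a deviation. Together with (7), this gives

$$\sum_{S_1}y_i^{\hat\sigma}\ \ge\ \sum_{S_2}y_i^{\hat\sigma}-\frac{\rho_1k}3\ \ge\ \sum_{S_2}y_i^{\sigma^*}-\frac{\rho_1k}3\ \ge\ \rho_1k-\frac{\rho_1k}6-\frac{\rho_1k}3=\frac{\rho_1k}2 .$$

So the vector $V=((\hat\sigma\tilde\theta)_{\pi(j)})_{j\le k}$ satisfies (4) with $\rho=\rho_1/2$.

Finally, $\hat\sigma$ is determined by $(S_1,S_2,\xi,\tilde\theta)$. Given these and $(s^0,s)$, the key is still a uniform bijection from each sign class of $s$ to the corresponding class in $S_1$. Lemma 5 applies, and the total failure probability is at most $3\beta/2+o(1)\le2\beta$. ∎
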